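# Optimal Utility Design for Large Rayleigh Frequency-Selective Interference Channels with Discrete Power Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a sum-rate can be guaranteed in Nash equilibrium by designing the utilities of users who observe only their own channel gains and interference. The network has $N$ users and $K$ resource elements, with $N/K\to\rho$. Fading is independent Rayleigh, each user has power $P$, the mean cross gain is $\gamma$, and interference is treated as noise. We allow arbitrary utilities, subject to $o(\ln K)$ power levels, $O(\ln^2K)$ active elements per user, and at most $e^{o(\ln^2K)}$ tied best responses. In this class, the worst pure equilibrium of the best game has sum-rate $(C+o(1))N\ln K$ with high probability, where

$$C=\sup_{s>0}\frac{\ln(1+s)}{s/P+\rho\ln(1+\gamma s)}.$$

An explicit carrier-sensing game attains this value. Allocations of one element per user achieve only $O(N\ln\ln K)$. We also prove that every pure equilibrium of the selfish water-filling game has sum-rate $(C_0+o(1))N\ln K$, where $C_0=P/(1+\gamma\rho P)$. Water-filling therefore matches the best design in the class if and only if $\gamma^2\rho P\le1+\gamma\rho P$.

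**Index Terms:** Frequency-selective fading, utility design, random games, water-filling, price of anarchy.

## I. Introduction

In a large interference network, no device knows more than a small part of the channel. A receiver can estimate its own link and measure the total interference in each band, but it does not know what its transmitter does to the other receivers. It is natural to ask what rate the network can sustain when every decision rests on these measurements.

Bistritz and Leshem [1] gave this question a game-theoretic form. The designer is free to program any locally computable utility, but cannot select among the equilibria that result. The figure of merit is then the worst equilibrium of the best game. Optimizing over all utilities is described in [1] as intractable in general. That work avoids the optimization by giving each user a single resource element (RE) and constructing a game whose equilibria all approach the interference-free bound. Under Rayleigh fading this gives about $\ln\ln K$ nats per user.

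An isolated link that spreads the same power over many good REs achieves a rate of order $\ln K$ [2]. If all users do this, the REs become heavily shared and the interference-free bound no longer identifies the best game. One needs an upper bound that applies to all utility functions at once. We prove such a bound and construct a game that meets it.

### A. Contributions of this paper

Our results concern homogeneous networks with independent Rayleigh fading, fixed power and $N/K\to\rho$, where interference is treated as noise. This channel model is narrower than that of [1], and the strategy spaces are much larger.

*1) The Limit of Utility Design:* We determine the best achievable equilibrium sum-rate over all *admissible* designs. These have few power levels, $O(\ln^2K)$ active REs per user, and a limited number of ties (Definition III.2). The utilities need not be continuous, monotone or symmetric. For a range of parameters we also show that a central controller does strictly better, so the limit is a real cost of local information.

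Utilities have been optimized against worst-case instances in resource allocation games [3], [4], where the value of a resource is a known function of the agents that use it. Here it depends on cross gains that the agents cannot see.

The closest scaling laws are for links that each use one channel. Ebrahimi, Maddah-Ali and Khandani [5] proved that the optimal on-off throughput of a single Rayleigh channel is asymptotic to $\ln N$. We use their exact tail computation for the signal to interference and noise ratio (SINR). Abouei et al. [6] treated policies that depend only on the direct gain. Ebrahimi and Khandani [7] selected links centrally, using thresholds on direct and cross gains. These works do not analyze equilibria of users who react to interference.

The equilibria of our optimal game resemble kernels of random digraphs [8] and bounded-degree subsets of random graphs [9]. We construct them with a truncated second moment of a likelihood ratio, a method familiar from submatrix detection [10].

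*2) Random Water-Filling Games:* The water-filling game [11] has known sufficient conditions for uniqueness and convergence [12], and its equilibria can be very inefficient [13]. We find the asymptotic sum-rate of all of its pure equilibria, at every interference strength and without a uniqueness assumption. The lower bound is a smoothness argument in the sense of [14]. The upper bound combines a uniform large deviation inequality with random sparsification, in the spirit of Maurey's empirical method. The result is an exact threshold above which utility design improves on selfishness.

### B. Outline

Section II gives the model, and Section III states the main theorem. Section IV proves the converse, and Section V constructs the optimal game. Section VI treats water-filling, and Section VII concludes. Technical proofs are in the appendices.

## II. System Model

There are $N$ transmitter-receiver pairs (users) and $K$ REs. We let $K\to\infty$ with $N/K\to\rho\in(0,\infty)$, and write $L=\ln K$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

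### A. Channel Gain Assumptions

The direct power gain of user $n$ in RE $k$ is $X_{n,k}$. The power gain from transmitter $m$ to receiver $n\ne m$ is $\gamma g_{m,n,k}$, where $\gamma>0$ is fixed. All $X_{n,k}$ and $g_{m,n,k}$ are independent exponential variables with mean one, and are constant in time. The noise variance is one.

By the union bound, w.h.p.

$$\max X_{n,k}\le3L,\qquad\max g_{m,n,k}\le4L.\tag{1}$$

### B. Performance

User $n$ chooses powers $p_n=(p_{n,k})_k$ with $\sum_kp_{n,k}\le P$, where $P>0$ is fixed. For a profile $\mathbf p$, define

$$I_{n,k}=\gamma\sum_{m\ne n}p_{m,k}g_{m,n,k},\qquad\tau_{n,k}=\frac{X_{n,k}}{1+I_{n,k}},\qquad Q_k=\sum_np_{n,k}.$$

The rate of user $n$ and the sum-rate, in nats, are

$$R_n(\mathbf p)=\sum_k\ln(1+p_{n,k}\tau_{n,k}),\qquad W(\mathbf p)=\sum_nR_n(\mathbf p).$$

By (1), any allocation of one RE per user has $W\le N\ln(1+3PL)$.

## III. Local Interference Games

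As in [1], user $n$ observes only $X_n=(X_{n,k})_k$ and $I_n=(I_{n,k})_k$.

**Definition III.1.** A *local game* gives each user a deterministic set $\mathcal A_n$ of feasible power vectors and a measurable utility $u_n(p_n,X_n,I_n)$. Let $B_n(X_n,I_n)\subseteq\mathcal A_n$ be the set of maximizers. A profile is a *pure Nash equilibrium* (PNE) if

$$p_n\in B_n(X_n,I_n(\mathbf p))\quad\text{for all }n.\tag{2}$$

**Definition III.2.** A *design* is a sequence of local games indexed by $K$. It is *admissible* if:

- **(A1)** All nonzero powers belong to a set $\{\pi_1,\dots,\pi_D\}$, which may depend on $K$, with $D=o(L)$.
- **(A2)** Every action uses at most $M=O(L^2)$ REs.
- **(A3)** $\ln|B_n|=o(L^2)$, uniformly over users and observations.

Condition (A3) allows far more than polynomially many ties. It excludes utilities that leave the action almost undetermined, such as a constant utility on a large strategy set. With equal powers, every frequency-selective interference game of [1] is admissible, since $D=M=1$ and $|B_n|\le K$.

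Define $c(0)=0$ and

$$c(Q)=\sup_{s>0}\frac{\ln(1+s)}{s/Q+\ln(1+\gamma s)},\qquad C=\frac{c(\rho P)}{\rho}.\tag{3}$$

**Theorem III.3 (Main Theorem).** *In the model of Section II:*

1. *For every admissible design and every $\varepsilon>0$, w.h.p. every PNE satisfies $W\le(C+\varepsilon)N\ln K$.*
2. *There is an admissible design with one power level for which, w.h.p., a PNE exists and every PNE gives all but $o(N)$ users a rate of at least $(C-o(1))\ln K$.*

The two parts are proved in Sections IV and V. We compare $C$ with the limit $s\to0$ in (3), using the notation

$$C_0=\frac{P}{1+\gamma\rho P},\qquad\chi=\frac{\gamma^2\rho P}{1+\gamma\rho P}.$$

**Lemma III.4.** *The function $c$ is increasing and concave. If $\chi\le1$ then $C=C_0$, and if $\chi>1$ then $C>C_0$.*

*Proof:* See Appendix A. ∎

## IV. No Admissible Design Exceeds $C$

The following theorem contains Part 1 of Theorem III.3.

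**Theorem IV.1 (Converse).** *Assume (A1) and (A2), and let $B_n$ be any measurable set-valued maps satisfying (A3). For every $\varepsilon>0$, w.h.p. every profile satisfying (2) has $W\le(C+\varepsilon)NL$.*

The idea is that a user's observation depends statistically on how many users transmit at each level, and hardly at all on who they are. We group profiles by these counts and compare all profiles in a group with one reference distribution. Under that distribution the observations do not depend on the profile, so few profiles can satisfy (2) simultaneously. A rate above $C$ requires a deviation too rare for so few candidates.

The comparison is not exact, because a user does not interfere with itself. The next lemma controls this effect.

**Lemma IV.2.** *W.h.p., for every RE $k$ and every set $S$ of $r\ge2$ users,*

$$\sum_{n\in S}\ln\frac{r-1}{\sum_{m\in S\setminus n}g_{m,n,k}}\le7\sqrt{rL}+13L.$$

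*Proof:* See Appendix B. ∎

*Proof of Theorem IV.1:* Fix $\varepsilon>0$.

*Step 1: The reference distribution.* For a profile $\mathbf p$, let $S_{k,d}=\{n:p_{n,k}=\pi_d\}$ and $r_{k,d}=|S_{k,d}|$. The *type* $T$ of $\mathbf p$ records all the $r_{k,d}$, and also the member of $S_{k,d}$ whenever $r_{k,d}=1$. If $n$ is such a member, call the pair $(n,k)$ *named*. There are at most $(2N+1)^{KD}=e^{o(NL^2)}$ types.

Put

$$G_{n,k,d}=\sum_{m\in S_{k,d}\setminus n}g_{m,n,k},\qquad\text{so that}\qquad I_{n,k}=\gamma\sum_d\pi_dG_{n,k,d}.\tag{4}$$

For fixed $\mathbf p$, the $G_{n,k,d}$ are independent Gamma variables with shapes $r_{k,d}-1\{n\in S_{k,d}\}$, where shape zero means the constant zero.

Let $\widetilde{\Pr}_T$ be the distribution of $(X,G)$ obtained by using the shape $r_{k,d}$ for *all* $n$ whenever $r_{k,d}\ge2$. It depends only on $T$. Under it, we define $I$ from $G$ by the second formula in (4). The density of the true distribution with respect to $\widetilde{\Pr}_T$ is

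$$\Lambda_{\mathbf p}=\prod_{k,d:\,r_{k,d}\ge2}\ \prod_{n\in S_{k,d}}\frac{r_{k,d}-1}{G_{n,k,d}}.$$

Since $\sum r_{k,d}\le NM$, Lemma IV.2 and the Cauchy–Schwarz inequality show that w.h.p., for all $\mathbf p$,

$$\ln\Lambda_{\mathbf p}\le b:=7\sqrt{KD\,NML}+13KDL=o(NL^2).\tag{5}$$

*Step 2: Lucky pairs.* Given $T$, define $t_k>0$ by

$$t_k+\sum_dr_{k,d}\ln(1+\gamma t_k\pi_d)=(1+\varepsilon)L.\tag{6}$$

Call an unnamed pair $(n,k)$ *lucky* if $\tau_{n,k}>t_k$, and let $Z$ be the number of lucky pairs. Under $\widetilde{\Pr}_T$, unnamed pairs are lucky independently, each with probability

$$\widetilde{\mathbb E}_T\,e^{-t_k(1+I_{n,k})}=K^{-1-\varepsilon}.$$

Hence, for $z=\lceil\varepsilon NL\rceil$ and large $K$,

$$\widetilde{\Pr}_T(Z\ge z)\le\left(eNK^{-\varepsilon}/z\right)^z\le e^{-\varepsilon^2NL^2}.$$

*Step 3: Counting.* For each value of $(X,G)$, condition (A3) leaves at most $e^{o(NL^2)}$ profiles with $p_n\in B_n(X_n,I_n)$ for all $n$. Also, $Z$ is a function of $(X,G,T)$ alone. The probability that some profile satisfies (2), (5) and $Z\ge z$ is therefore at most

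$$e^b\sum_T\ \sum_{\mathbf p\text{ of type }T}\widetilde{\Pr}_T\big(p_n\in B_n(X_n,I_n)\ \forall n,\ Z\ge z\big)\le e^{o(NL^2)}\sum_T\widetilde{\Pr}_T(Z\ge z)\to0.$$

So w.h.p. every profile satisfying (2) has at most $\varepsilon NL+KD\le2\varepsilon NL$ pairs that are lucky or named.

*Step 4: The rate.* These pairs carry total power at most $NP$. By (1) and Jensen's inequality, their total rate is at most $2\varepsilon NL\ln(1+3P/(2\varepsilon))$.

Every other pair has SINR at most $s_{n,k}=t_kp_{n,k}$. If $Q_k>0$, then (3) and (6) give

$$\sum_n\ln(1+s_{n,k})\le c(Q_k)\sum_n\left[\frac{s_{n,k}}{Q_k}+\ln(1+\gamma s_{n,k})\right]=(1+\varepsilon)L\,c(Q_k).$$

By Lemma III.4, $\sum_kc(Q_k)\le Kc(NP/K)=(C+o(1))N$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

A central controller is not subject to this bound.

**Proposition IV.3.** *If $\chi>1/2$, there is $\sigma>0$ such that w.h.p. some allocation with two deterministic power levels and $O(L^2)$ REs per user has $W\ge(C_0+\sigma)NL$.*

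*Proof:* See Appendix B. ∎

Suppose $1/2<\chi\le1$, as happens when $\gamma=1$ and $\rho P>1$. Then $C=C_0$, so even the best PNE of an admissible design loses a constant factor against the centralized optimum. This contrasts with the single-RE problem of [1]. Taking a constant utility also shows that (A3) cannot be removed from Theorem IV.1.

**Remark IV.4.** Under (A1) and (A2), Theorem IV.1 bounds the strict PNE of any utility: let $B_n$ contain the maximizer when it is unique, and be empty otherwise. It also bounds the fixed points of any rule $p_n=f_n(X_n,I_n,\omega_n)$ in which $\omega_n$ has $o(\ln^2K)$ bits. This holds even if a controller who knows the entire channel chooses those bits.

## V. The Two-Threshold Game is an Optimal Design

The game of [1] treats all good REs of a user as equally good and lets interference decide among them. We keep this feature. A user takes a good RE if the interference there is below one threshold, and leaves it if the interference is above a slightly higher one.

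Fix a target SINR $s>0$ and $0<\varepsilon<1/3$. Set

$$\theta=\frac1{1+\gamma s},\qquad\varphi=\theta-1-\ln\theta,\qquad a=\frac1{s/P+\rho\ln(1+\gamma s)},\qquad x=1-\rho a\varphi.$$

Since $\varphi=\ln(1+\gamma s)-\gamma s\theta>0$, we have

$$x=\frac{as}P(1+\gamma\rho P\theta)\in(0,1).\tag{7}$$

Let $M=\lceil aL\rceil$, $\pi=P/M$ and $r_*=\rho aL$, so that $K^{1-x}=e^{\varphi r_*}$. The two thresholds are $t_-=(1-\varepsilon)\theta r_*$ and $t_+=\theta r_*$.

**Definition V.1 (Two-Threshold Game).** RE $k$ is *good* for user $n$ if $X_{n,k}\ge xL$, and its *load* is $y_{n,k}=I_{n,k}/(\gamma\pi)$. The user's *shortlist* consists of its $\lceil K^\varepsilon\rceil$ good REs of least load, or all of them if there are fewer, with ties broken by index. The user chooses at most $M$ REs and puts power $\pi$ on each. Its utility is the sum over the chosen REs of the scores

$$v_{n,k}=\begin{cases}1&k\text{ is shortlisted and }y_{n,k}\le t_-,\\0&k\text{ is shortlisted and }t_-<y_{n,k}\le t_+,\\-1&\text{otherwise.}\end{cases}$$

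**Theorem V.2.** *W.h.p. the two-threshold game has a PNE, and in every PNE at least $(1-\sqrt{3\varepsilon})N$ users have*

$$R_n\ge\big(1-\sqrt{3\varepsilon}-o(1)\big)\,a\ln(1+s)\,L.$$

The upper threshold protects the SINR of each active user. The lower threshold prevents REs from staying underused, since among the many outsiders some will see little interference and join.

*Proof:* Existence is proved in Appendix C. In a PNE, every chosen RE is good and has load at most $t_+$. By (7), its SINR is at least

$$\frac{\pi xL}{1+\gamma\pi t_+}=s-o(1).\tag{8}$$

Call a user *unsaturated* if it uses fewer than $M$ REs. In a PNE, such a user uses every good RE of load at most $t_-$. Indeed, suppose one is unused. Either it is shortlisted, or the shortlist consists of more than $M$ REs of score one. In both cases the user can gain by adding an RE.

Let $F_j$ be the distribution function of a sum of $j$ independent unit exponentials. By Cramér's theorem, for fixed $0<\beta<\alpha$,

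$$F_{\lfloor\alpha r_*\rfloor}(\beta r_*)=e^{-(f(\alpha,\beta)+o(1))r_*},\qquad f(\alpha,\beta)=\beta-\alpha+\alpha\ln\frac\alpha\beta.\tag{9}$$

The function $f$ is homogeneous of degree one and strictly decreasing in $\beta$, and $f(1,\theta)=\varphi$.

Let $S_k$ be the set of users of RE $k$. Call $k$ *underused* if $|S_k|\le(1-\varepsilon)r_*$. Fix a set $U$ of $\lceil\varepsilon N\rceil$ users, a collection of $\lceil\varepsilon K\rceil$ REs, and an underused set $S_k$ for each of these REs. There are $e^{O(KL^2)}$ choices.

Consider the $\Theta(K^2)$ pairs $(n,k)$ with $k$ in the collection and $n\in U\setminus S_k$. Independently for each pair, $k$ is good for $n$ and has load at most $t_-$ with probability at least

$$K^{-x}e^{-((1-\varepsilon)\varphi+o(1))r_*}=K^{-1+\varepsilon(1-x)+o(1)}.$$

The probability that no pair has this property is at most $\exp(-K^{1+\varepsilon(1-x)+o(1)})$. By the union bound, w.h.p. no PNE has both $\varepsilon N$ unsaturated users and $\varepsilon K$ underused REs. Thus every PNE satisfies

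$$\sum_k|S_k|\ge\min\{(1-\varepsilon)NM,\ (1-\varepsilon)^2Kr_*\}\ge(1-3\varepsilon)NM.$$

No user has more than $M$ REs, so at least $(1-\sqrt{3\varepsilon})N$ users have at least $(1-\sqrt{3\varepsilon})M$. Now apply (8). ∎

*Proof of Theorem III.3, Part 2:* A best response is a subset of the shortlist of size at most $M$. Hence

$$\ln|B_n|\le M\ln(\lceil K^\varepsilon\rceil+1)=(a\varepsilon+o(1))L^2.$$

Choose $s_i$ with $a(s_i)\ln(1+s_i)\to C$, and then $\varepsilon_i\to0$ with $a(s_i)\varepsilon_i\to0$. Use the game with parameters $(s_i,\varepsilon_i)$, where $i=i(K)\to\infty$. If $i(K)$ grows slowly enough, then $M\le L^2$, (A3) holds, and the failure probability and error terms of Theorem V.2 tend to zero. ∎

## VI. Water-Filling Matches the Best Design Exactly When $\chi\le1$

In the *water-filling game*, each user may choose any feasible power vector, and its utility is $R_n$. This game has a continuum of power levels, so Theorem IV.1 does not apply to it. A PNE always exists, because the strategy sets are compact and convex and each utility is continuous and concave in the user's own action [15].

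**Theorem VI.1 (Water-Filling).** *For every $\varepsilon>0$, w.h.p. every PNE of the water-filling game satisfies*

$$\left|\frac W{N\ln K}-C_0\right|\le\varepsilon,$$

*and every coarse correlated equilibrium has expected sum-rate at least $(C_0-\varepsilon)N\ln K$.*

*Proof:* The upper bound is proved in Appendix D. For the lower bound, let $\mathcal M_n=\{k:X_{n,k}\ge L-2\ln L\}$ and fix a small $\delta>0$. By Chernoff bounds with failure probability $e^{-\Omega(L^2)}$, w.h.p.

$$\big||\mathcal M_n|-L^2\big|\le\delta L^2\ \ \text{for all }n,\qquad\sum_{n\ne m:\,k\in\mathcal M_n}g_{m,n,k}\le(1+\delta)\rho L^2\ \ \text{for all }m,k.$$

Let $p_n^*$ put power $P/((1+\delta)L^2)$ on each RE in $\mathcal M_n$. For *every* profile $\mathbf p$, exchanging the order of summation gives

$$\sum_n\sum_{k\in\mathcal M_n}I_{n,k}(\mathbf p)\le(1+\delta)\gamma\rho PNL^2.$$

The rate in one RE is convex and decreasing in the interference. Jensen's inequality therefore yields

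$$\sum_nR_n(p_n^*,\mathbf p_{-n})\ge(C_0-O(\delta))NL.\tag{10}$$

In a PNE, no user gains by deviating to $p_n^*$. In a coarse correlated equilibrium the same holds in expectation, by definition. ∎

**Corollary VI.2.** *The ratio of the optimal admissible sum-rate to that of any water-filling PNE converges in probability to $C/C_0$. This limit equals one if and only if $\gamma^2\rho P\le1+\gamma\rho P$. For fixed $\rho$ and $P$, it tends to infinity with $\gamma$.*

*Proof:* Combine Theorem III.3, Theorem VI.1 and Lemma III.4. For the last claim, $C_0\le1/(\gamma\rho)$, while $s=1$ gives $C\ge\ln2/(1/P+\rho\ln(1+\gamma))$. ∎

For example, if $\rho=1$ and $P=\gamma=10$, then $C_0<0.1$, while $s=10$ shows that $C>0.42$.

**Remark VI.3.** By (10), any learning process with average regret $o(L)$ per user has time-average sum-rate at least $(C_0-o(1))NL$. The fixed profile $\mathbf p^*$ does as well. Thus the value $C$ is easy to reach when $\chi\le1$.

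**Remark VI.4.** Under any coding scheme, the rate of user $n$ is at most $P\max_kX_{n,k}$. The Shannon sum capacity is therefore w.h.p. at most $(P+o(1))NL$. The equilibria of both games are asymptotically within a factor $1+\gamma\rho P$ of it.

## VII. Conclusion

For large homogeneous Rayleigh networks, we determined the asymptotic sum-rate of the worst equilibrium of the best admissible game. It is $CN\ln K$, and a rule with two interference thresholds attains it. Selfish water-filling attains the same value exactly when $\chi\le1$.

The results are first-order asymptotics in $\ln K$ and give no numerical guarantee for small networks. For $\chi>1$, we have proved that the designed equilibria exist and are optimal in the class, but not that any dynamics reach them quickly. That question remains open, as does the extension to correlated fading and unequal path losses.

## Appendix A: Proof of Lemma III.4

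Let $\ell=\ln(1+s)$, $u=s/\ell$ and $v=\ln(1+\gamma s)/\ell$, extended by $u(0)=1$ and $v(0)=\gamma$. Then $c(Q)=Q/\min_{s\ge0}(u+Qv)$. Put

$$A=(1+s)\ell-s,\qquad B=(1+\gamma s)\ln(1+\gamma s)-\gamma(1+s)\ell.$$

Both functions and their first derivatives vanish at zero. Differentiation gives

$$u'=\frac A{(1+s)\ell^2},\quad v'=\frac{-B}{(1+s)(1+\gamma s)\ell^2},\quad A''=\frac1{1+s},\quad B''=\frac{\gamma(\gamma-1)}{(1+s)(1+\gamma s)}.$$

If $\gamma\le1$, then $u$ and $v$ are nondecreasing. So $c(Q)=Q/(1+\gamma Q)$, and the lemma holds.

Let $\gamma>1$. The ratio $A''/B''=(1+\gamma s)/(\gamma(\gamma-1))$ increases. By two applications of the monotone form of l'Hôpital's rule, so does $A/B$. Hence $h=(1+\gamma s)A/B$ increases strictly from $1/(\gamma(\gamma-1))$ to infinity.

The derivative $u'+Qv'$ has the sign of $h-Q$. The unique minimizer is therefore $s=0$ if $\gamma(\gamma-1)Q\le1$, and $s=h^{-1}(Q)>0$ otherwise. At $Q=\rho P$, this proves the claim about $\chi$.

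By the envelope theorem, $c'(Q)=u/(u+Qv)^2$, evaluated at the minimizer. This is positive and continuous, and it decreases while the minimizer is zero. Along $Q=h(s)$, the identity $u'=-hv'$ gives

$$\frac d{ds}\,\frac{u+hv}{\sqrt u}=\frac{hv}{2\sqrt u}\,\frac d{ds}\ln\frac{h^2v}u.$$

Finally,

$$\frac{h^2v}u=\left(\frac AB\right)^2(1+\gamma s)\cdot\frac{(1+\gamma s)\ln(1+\gamma s)}s$$

is a product of positive increasing functions. So $c'$ decreases everywhere. ∎

## Appendix B: Proofs for Section IV

*Proof of Lemma IV.2:* Fix $k$ and $S$, and put $j=r-1$. The denominators are independent Gamma variables of shape $j$. Let $G$ be one of them, and let $0<t\le j/2$. The digamma function is increasing and satisfies $\psi(y)\ge\ln y-1/y$, so

$$\ln\mathbb E(j/G)^t=\ln\frac{j^t\,\Gamma(j-t)}{\Gamma(j)}\le t\left(\ln\frac j{j-t}+\frac1{j-t}\right)\le\frac{2t(t+1)}j.$$

Since $r/j\le2$, the sum in the lemma exceeds $4t+4+3rL/t$ with probability at most $K^{-3r}$. For $t=\min\{j/2,\sqrt{rL}\}$ and $L\ge4$, this level is at most $7\sqrt{rL}+13L$. The union bound applies because $\sum_{r\ge2}KN^rK^{-3r}\to0$. ∎

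*Proof of Proposition IV.3:* Fix $Q<\rho P$, $\theta\in(0,1)$, $q>0$ and a small $a>0$. Write $\varphi=\theta-1-\ln\theta$, and fix $0<x<1-2a\varphi$.

We fill the REs in order, spending at most $Q$ on each. At every stage, $\Omega(N)$ users have an unused budget bounded below by a positive constant. We select two groups among them.

The first group consists of $\lfloor aL\rfloor$ users with direct gain at least $L-2\ln L$. Each transmits with power $q/L$.

The second group consists of $\lceil L^2\rceil$ other users, who share the power $Q-aq$ equally. Each must have direct gain at least $xL$. In addition, the average of its gains $g$ to the first group, and the average of its gains $g$ from that group, must both be at most $\theta$. By Cramér's theorem, users qualify independently with probability $K^{-x-2a\varphi+o(1)}$.

Both groups thus exist with conditional probability $1-o(1)$. The gains within each group have not been examined, so they average to $1+o(1)$ with probability $1-o(1)$. By Markov's inequality, w.h.p. these events hold on all but $o(K)$ REs. Both power levels are $\Omega(L^{-2})$, so each user occupies $O(L^2)$ REs.

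Apply Jensen's inequality to the interference within each group. As $x\uparrow1-2a\varphi$, the resulting lower bound on the rate per RE, divided by $L$, approaches

$$\Psi(a)=a\ln\left(1+\frac q{1+\gamma aq+\gamma\theta(Q-aq)}\right)+\frac{(1-2a\varphi)(Q-aq)}{1+\gamma Q-\gamma(1-\theta)aq}.$$

Evaluate this at $Q=\rho P$, $q=s(1+\gamma Q)$ and $\theta=1-\gamma s$. Then $\Psi(0)=\rho C_0=\chi/\gamma^2$, and

$$\Psi'(0)=\ln\left(1+\frac s{1-\chi s}\right)-s+\chi s^2-\frac{2\chi\varphi}{\gamma^2}=\left(\chi-\tfrac12\right)s^2+O(s^3).$$

Choosing $s$ small and then $a$ small gives $\Psi(a)>\rho C_0$. By continuity this persists for $Q$ slightly below $\rho P$. ∎

## Appendix C: Existence of Equilibria in the Two-Threshold Game

We use the notation of Section V. Choose $\eta\in(0,1-\theta)$ so small that

$$f(1-\eta,(1-\varepsilon)\theta)>\varphi,\qquad\rho a\big(\varphi-f(1-\eta,\theta)\big)<\varepsilon.$$

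Put $r=\lfloor(1-\eta)r_*\rfloor$. By (9), for some $\sigma>0$ and all large $K$,

$$K^{1-x}F_r(t_-)\le K^{-\sigma},\qquad K^{1-x}F_r(t_+)\le K^{\varepsilon-\sigma}.\tag{11}$$

We omit the index $k$ when working in one RE. Call a set $S$ of $r$ users *quiet* if $\sum_{m\in S\setminus n}g_{m,n}\le t_+$ for every $n\in S$.

**Lemma C.1.** *A fixed set of $n_0\ge e^{\varphi r_*-o(L)}$ users contains a quiet set with probability $1-o(1)$.*

*Proof:* For a set $T$ of users, let

$$\Lambda_T=\prod_{m,n\in T,\ m\ne n}\theta^{-1}e^{-(1/\theta-1)g_{m,n}}.$$

Weighting by $\Lambda_S$ turns the gains within $S$ into $\theta E_{m,n}$, with $E_{m,n}$ independent unit exponentials. The logarithm of each factor becomes $\varphi+(1-\theta)(1-E_{m,n})$.

Let $\mathcal G_S$ be the event that $S$ is quiet and that $\ln\Lambda_T\le(1-\eta/2)\varphi r_*|T|$ for all $T\subseteq S$. Under the weighted distribution, $S$ fails to be quiet with probability at most $re^{-\Omega(L)}$. For $|T|=j\ge2$, a violation requires a deviation of at least $\eta\varphi r_*j/2$ in a sum of fewer than $j^2$ terms. Since $\mathbb Ee^{t(1-E)}\le e^{t^2/2}$ for $t\ge0$, this has probability $e^{-\Omega(L^2)}$. There are only $2^r$ subsets, so $\mathbb E[\Lambda_S1_{\mathcal G_S}]=1-o(1)$.

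Let $Y$ be the average of $\Lambda_S1_{\mathcal G_S}$ over all $r$-sets. Suppose $T=S\cap S'$ has size $j$. Then $\Lambda_S\Lambda_{S'}/\Lambda_T$ is a product of independent factors of mean one, so

$$\mathbb E[\Lambda_S\Lambda_{S'}1_{\mathcal G_S}1_{\mathcal G_{S'}}]\le e^{(1-\eta/2)\varphi r_*j}.$$

The fraction of pairs with overlap $j$ is at most $(r^2/n_0)^j$. Therefore

$$\mathbb EY^2\le\sum_{j\ge0}\left(r^2e^{(1-\eta/2)\varphi r_*}/n_0\right)^j=1+o(1),$$

and $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. ∎

We now choose $S_1,\dots,S_K$ in order, each of size $r$. All probabilities at step $k$ are conditional on the earlier REs.

At most $Kr\le(1-\eta+o(1))NM$ assignments are ever made. So at least $\eta N/2$ users currently have fewer than $M$ REs. From these, form $\lceil L\rceil$ disjoint blocks of equal size $\Theta(N/L)$.

Reveal the direct gains in RE $k$, and call a user a *candidate* if $k$ is good for it. By Chernoff bounds, except with probability $o(1/K)$, every block has $e^{\varphi r_*-o(L)}$ candidates and the whole network has at most $2NK^{-x}$.

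Let $S^b$ be the first quiet set of candidates in block $b$, in a fixed order, if one exists. We claim that, given the direct gains, for every user $n$ and every $t$,

$$\Pr\Big(S^b\text{ exists},\ n\notin S^b,\ \sum_{m\in S^b}g_{m,n}\le t\Big)\le F_r(t).\tag{12}$$

To see this, fix $S\not\ni n$ and condition on all gains except $(g_{m,n})_{m\in S}$. These gains do not affect whether $S$ is quiet, and increasing them cannot make an earlier set quiet. So the event $\{S^b=S\}$ is increasing in them. By Harris' inequality [16], an increasing event and a decreasing event of independent variables are nonpositively correlated. Summing over $S$ proves (12).

Say that block $b$ *succeeds* if $S^b$ exists and every candidate outside $S^b$ receives load above $t_-$ from it. By Lemma C.1, (11) and (12), a block fails with probability at most $o(1)+2NK^{-x}F_r(t_-)=o(1)$.

Success depends only on gains whose transmitter is in the block. Given the direct gains, the blocks are thus independent, and all fail with probability at most $e^{-2L}$ for large $K$. Take $S_k=S^b$ for a successful block. W.h.p. this is possible for every $k$.

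It remains to check the shortlists. By (12), the conditional probability that $n$ is a candidate outside some $S^b$ and receives load at most $t_+$ from it is at most $\lceil L\rceil K^{-x}F_r(t_+)$. By (11), the number of REs where this happens is dominated by a binomial variable of mean at most $\lceil L\rceil K^{\varepsilon-\sigma}$. By a Chernoff bound, w.h.p. this number is at most $K^\varepsilon/2$ for all $n$.

Each user also occupies at most $M$ REs, so all of its good REs of load at most $t_+$ are shortlisted. Every RE it uses therefore has nonnegative score, and every other RE has nonpositive score. The profile is a PNE. ∎

## Appendix D: The Upper Bound for Water-Filling

### A. Two Uniform Estimates

We again omit the index $k$ when working in one RE.

**Lemma D.1.** *Let $\mathcal B$ be a deterministic set of $L^{O(1)}$ nonnegative numbers. W.h.p. the following holds in every RE. Let $S$ be any set of users, divided into two classes, and let $b_{m,n}\in\mathcal B$ depend on $n$ only through its class. Then*

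$$\sum_{n\in S}\Big[X_n+\sum_{m\in S\setminus n}\big(\ln(1+b_{m,n})-b_{m,n}g_{m,n}\big)\Big]\le|S|(L+\sqrt L)+2L.\tag{13}$$

*Proof:* For fixed choices, the brackets are independent. The exponential of each inner sum has mean one. For $t=1-1/L$, Jensen's inequality shows that each bracket has moment generating function at most $\mathbb Ee^{tX_n}=L$.

There are at most $K(2N|\mathcal B|^2)^j$ choices with $|S|=j$. The total failure probability is at most

$$Ke^{-2L+2}\sum_{j\ge1}\big(L^{O(1)}e^{-\sqrt L}\big)^j\to0.\qquad∎$$

Since (13) holds for all sets simultaneously, we may fix the channel and average it over a random $S$.

**Lemma D.2.** *For every $\kappa>0$ there is a constant $A_\kappa$ such that w.h.p., for every profile and every $k$, the total rate in RE $k$ is at most $\kappa LQ_k+A_\kappa L$.*

*Proof:* A user with $\tau_n\le\kappa L$ has rate at most $\kappa Lp_n$. By (1), every other user has $I_n\le3/\kappa$. Put each of these other users in $S$ independently with probability $z_n=\min\{Lp_n,1\}$, and let $\mu$ be the sum of their $z_n$. Averaging (13) with $b_{m,n}=1$ gives

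$$(\mu^2-\mu)\ln2-\frac{3L\mu}{\kappa\gamma}\le2L\mu+2L.$$

Hence $\mu=O(L)$. Each such user has rate at most $\ln(1+3Lp_n)\le\kappa Lp_n+O(z_n)$, with a constant depending on $\kappa$. Summing proves the lemma. ∎

### B. Regular Resource Elements

In a PNE there are numbers $\lambda_n\in(0,3L)$ such that

$$p_{n,k}=(1/\lambda_n-1/\tau_{n,k})^+.\tag{14}$$

Let $U$ consist of the $\lceil N/L\rceil$ users with the smallest $\lambda_n$, and let $\lambda=\lfloor\max_{n\in U}\lambda_n\rfloor$. Then $\lambda_n<\lambda+1$ in $U$, and $\lambda_n\ge\lambda$ outside $U$.

Fix a large constant $\bar Q$ and a large integer $J$. Call an RE *regular* if its total power $Q$ is at most $\bar Q$ and the users of $U$ contribute at most $L^{-1/2}$ of it. At most $NP/\bar Q+o(K)$ REs are not regular.

By (14), a user of $U$ with $\tau_n\ge\lambda+2$ spends at least $(3L+2)^{-2}$ in the RE. So in a regular RE, for large $K$,

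$$|\{n\in U:\tau_n\ge\lambda+2\}|\le L^2.\tag{15}$$

For a level $w$, divide the active users outside $U$ into heavy and light ones:

$$H=\{n\notin U:p_n>w\},\qquad V=\{n\notin U:0<p_n\le w\}.$$

The sum of $w|H|$ over the levels $w=2^{-j}/L$, $J<j\le J+J^2$, is at most $2Q$. In each regular RE, choose one of these levels with

$$w|H|\le2\bar Q/J^2.\tag{16}$$

In particular, $|H|=O(L)$. For $m\in H$, let $\hat p_m$ be $p_m$ rounded down to a multiple of $L^{-3}$. Define

$$q=\sum_{n\in V}p_n,\qquad\Phi=\lambda(1+\gamma q)+\sum_{m\in H}\ln(1+\gamma\lambda\hat p_m).$$

If $\Phi$ were much smaller than $L$, too many users would want to enter the RE. The next lemma makes this precise.

**Lemma D.3.** *For each fixed $\varepsilon\in(0,1)$, w.h.p. every PNE has $\Phi\ge(1-\varepsilon)L$ in all but $K/L$ of its regular REs.*

*Proof:* First fix a set $U$ of size $\lceil N/L\rceil$ and an RE. A *description* consists of:

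- an integer $\lambda\in[0,3L]$;
- a set $H$ disjoint from $U$ and obeying the size bound above;
- multiples $\hat p_m$ ($m\in H$) and $\hat q$ of $L^{-3}$, all nonnegative, with $\sum\hat p_m\le\bar Q$ and $\hat q\le\bar Q+1$.

We require that $\Phi$, computed with $\hat q$ in place of $q$, be at most $(1-\varepsilon)L+1$. There are $e^{O(L^2)}$ descriptions. For each one, let

$$\mathcal C=\Big\{n\in U:X_n\ge(\lambda+2)\Big(1+\frac\varepsilon6+\gamma\hat q+\gamma\sum_{m\in H}\hat p_mg_{m,n}\Big)\Big\}.$$

Users of $U$ belong to $\mathcal C$ independently, with probability

$$e^{-(\lambda+2)(1+\varepsilon/6+\gamma\hat q)}\prod_{m\in H}\big(1+\gamma(\lambda+2)\hat p_m\big)^{-1}=\Omega(K^{-1+\varepsilon/2}).$$

The set $\mathcal C$ is independent of the cross gains from transmitters outside $H$. By Chernoff bounds, except with probability $\exp(-K^{\varepsilon/4})$, all descriptions satisfy

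$$|\mathcal C|\ge K^{\varepsilon/3},\qquad\sum_{n\in\mathcal C\setminus m}g_{m,n}\le(1+1/L)|\mathcal C|\quad\text{for all }m\notin H.\tag{17}$$

Different REs are independent. The probability that some $U$ has $K/L$ or more REs violating (17) is thus at most $2^{N+K}\exp(-K^{1+\varepsilon/4}/L)\to0$.

Now take a PNE and a regular RE in which (17) holds for the equilibrium's set $U$. Suppose $\Phi<(1-\varepsilon)L$. Rounding $q$ up to $\hat q$ gives a description.

The residual interference $I_n-\gamma\sum_{m\in H}\hat p_mg_{m,n}$ is nonnegative. It comes from users outside $H$, whose total power is at most $q+L^{-1/2}$, and from rounding errors, which total $o(1)$ by (1). By (17), its average over $\mathcal C$ is at most $\gamma\hat q+o(1)$.

By Markov's inequality, a constant fraction of $\mathcal C$ has residual at most $\gamma\hat q+\varepsilon/6$. All these users have $\tau_n\ge\lambda+2$, which contradicts (15). ∎

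Letting $\varepsilon\to0$ slowly, we obtain $\Phi\ge L-o(L)$ in all but $o(K)$ regular REs. Since $\Phi\le\lambda(1+\gamma Q)$, these REs also satisfy

$$\lambda\ge(1-o(1))\frac L{1+\gamma Q}.\tag{18}$$

### C. Proof of the Upper Bound in Theorem VI.1

Fix one of these REs. For $n\in H\cup V$, put

$$e_n=\tau_n-\lambda+\Phi-L,\qquad\delta_n=\sum_{m\in V\setminus n}p_m(1-g_{m,n}),$$

$$Y_n=X_n+\sum_{m\in H\setminus n}\big(\ln(1+\gamma\lambda\hat p_m)-\gamma\lambda\hat p_mg_{m,n}\big).$$

Such a user has $\tau_n>\lambda_n\ge\lambda$. Hence $e_n\ge-o(L)$ and $X_n\ge\tau_n-\lambda+\lambda(1+I_n)$. Moreover,

$$I_n\ge\gamma\sum_{m\in H\setminus n}\hat p_mg_{m,n}+\gamma(q-w-\delta_n).$$

Since $\gamma\lambda w=O(1)$ and each logarithmic term of $\Phi$ is $O(\ln L)$, it follows that

$$Y_n\ge L+e_n-\gamma\lambda\delta_n-O(\ln L).\tag{19}$$

We apply Lemma D.1 twice. All coefficients below lie in a deterministic set of size $O(L^4)$.

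First take $S=H$ and $b_{m,n}=\gamma\lambda\hat p_m$. With (19), this gives

$$\sum_{n\in H}(e_n-\gamma\lambda\delta_n)\le o(L^2).\tag{20}$$

Next, form $V'\subseteq V$ by keeping each $n$ independently with probability $p_n/w$. Take $S=H\cup V'$, so that $\mathbb E|S|=O(L)$. Keep the same coefficients for $m\in H$. For $m\in V'$, set $b_{m,n}=J\gamma\lambda w$ if $n\in H$, and $b_{m,n}=\gamma\lambda w$ if $n\in V'$.

Since $\ln(1+b)-bg\ge b(1-g)-b^2/2$, the mean of the left side of (13) is at least

$$\sum_{n\in H}\Big(Y_n+J\gamma\lambda\delta_n-\tfrac12J^2\gamma^2\lambda^2wq\Big)+\sum_{n\in V}\frac{p_n}w\Big(Y_n+\gamma\lambda\delta_n-\tfrac12\gamma^2\lambda^2wq\Big).$$

Using (19), we obtain

$$\sum_{n\in H}\big(e_n+(J-1)\gamma\lambda\delta_n\big)+\frac1w\sum_{n\in V}p_ne_n\le\frac{\gamma^2\lambda^2}2\big(J^2qw|H|+q^2\big)+o(L^2).$$

Adding $J-1$ times (20) cancels the terms $\delta_n$. By (16) and $\lambda\le3L$, for large $K$,

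$$J\sum_{n\in H}e_n+\frac1w\sum_{n\in V}p_ne_n\le14\gamma^2\bar Q^2L^2.\tag{21}$$

Each of the two terms is at least $-o(L^2)$, so each is $O(L^2)$. From here on, implied constants depend only on $\gamma$, $\rho$ and $\bar Q$, and not on $J$.

For $n\in H$, (14) gives $\tau_n-\lambda\ge\tau_n-\lambda_n=\tau_n\lambda_np_n\ge\lambda^2p_n$. The first term of (21), together with (18), shows that $\sum_{n\in H}p_n=O(1/J)$. Hence $Q-q=O(1/J)$. The users outside $V$ have total rate at most $3L(Q-q)=O(L/J)$.

Since $w\le2^{-J}/L$, the second term of (21) gives $\sum_{n\in V}p_ne_n\le O(L/J)$. The total rate of $V$ is therefore at most

$$\sum_{n\in V}p_n\tau_n=\sum_{n\in V}p_ne_n+q(L+\lambda-\Phi)\le q(L-\gamma\lambda q)+O(L/J)\le\frac{LQ}{1+\gamma Q}+O(L/J).$$

The last step uses (18) and $Q-q=O(1/J)$.

Sum these bounds over the REs, using $\sum_kQ_k\le NP$ and the concavity of $Q/(1+\gamma Q)$. Apply Lemma D.2 to the remaining REs, of which there are at most $NP/\bar Q+o(K)$. W.h.p., every PNE then satisfies

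$$\frac W{NL}\le C_0+O(1/J)+\kappa P+\frac{A_\kappa P}{\bar Q}+o(1).$$

Choose $\kappa$ small, then $\bar Q$ large, and then $J$ large. ∎
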